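# Compatibility of maximal tail concordance measures is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise tail dependence among many risks is usually recorded in a matrix, and a basic question is whether a given matrix is compatible with any copula. For the tail dependence coefficient this problem is NP-complete. Koike, Kato and Hofert left it open for their tail concordance measures, which account for non-exchangeable tail dependence. We prove that it is NEXP-complete for the maximal tail concordance measure. Hence, without any unproved hypothesis, it has neither a polynomial-time algorithm nor efficiently verifiable certificates. Some compatible matrices require max-linear models with exponentially many factors, whereas quadratically many suffice for the tail dependence coefficient. We also show that no other measure avoids computational hardness: for every tail concordance measure, compatibility is NP-hard even up to a fixed error in each entry.

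*Keywords:* Compatibility; computational complexity; copula; max-linear model; tail copula; tail non-exchangeability

## 1 Introduction

Consider $d$ continuously distributed risks with copula $C$ and bivariate margins $C_{ij}$. The joint lower tail of a pair is described by its *tail copula*
$$\Lambda_{ij}(u,v)=\lim_{p\downarrow0}\frac{C_{ij}(pu,pv)}{p},\qquad u,v\ge0.$$
The usual summary of a tail copula $\Lambda$ is the *tail dependence coefficient* (TDC) $\lambda(\Lambda)=\Lambda(1,1)$, which overlooks dependence away from the diagonal. Koike et al. (2023) therefore introduced an axiomatic class of *tail concordance measures* (TCMs). Its principal members are the *maximal* TCM (MTCM) and the *average* TCMs (ATCMs),
$$\lambda^*(\Lambda)=\max_{b>0}\Lambda(b,1/b),\qquad \lambda_\mu(\Lambda)=\frac{\int\Lambda(b,1/b)\,d\mu(b)}{\int\min(b,1/b)\,d\mu(b)},$$
where $\mu$ is a probability measure on $(0,\infty)$.

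A matrix of such values, obtained from data or from experts, can be matched by a joint model only if some copula produces all of its entries at once. Deciding this is the *compatibility problem*, which Koike et al. (2023) list among their open questions. Two other questions on that list, concerning path-based indices and multivariate extensions, were taken up by Koike et al. (2026a,b).

Compatibility is well understood for the TDC. Embrechts et al. (2016) characterized the compatible matrices through Bernoulli vectors, and Fiebig et al. (2017) showed that they form a polytope. Janßen et al. (2023) proved that membership is NP-complete, as conjectured by Shyamalkumar and Tao (2020); see Caprara et al. (2026) for related polyhedra. The tail matrices of Cooley and Thibaud (2019) are completely positive, a property that is NP-hard to test (Dickinson and Gijben, 2014). Outside the tail, a good choice of measure removes the difficulty: the compatible matrices of van der Waerden's coefficient are exactly the correlation matrices (Hofert and Koike, 2019).

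In this paper we determine the complexity of the problem for the MTCM. It is complete for nondeterministic exponential time (NEXP). Since NP is known to differ from NEXP, it is provably harder than the problem for the TDC. Hardness beyond NP is familiar when the input is a circuit describing an exponentially large object (Papadimitriou and Yannakakis, 1986). Here the input is an ordinary matrix, written out in full. Table 1 compares the two measures.

| | TDC | MTCM |
|---|---|---|
| Compatible set | polytope | semialgebraic, non-convex for $d\ge3$ |
| Max-linear factors needed in the worst case | at most $d^2$ | between $2^{\lfloor(d-4)/40\rfloor}$ and $(d+1)^d$ |
| Deciding compatibility | NP-complete | **NEXP-complete** |

*Table 1: Known results for the TDC and the results obtained here for the MTCM.*

We then ask whether some other TCM could play the role of van der Waerden's coefficient. Unless P = NP, none can. The axioms alone make compatibility NP-hard, even when a fixed entrywise error is allowed.

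Section 2 sets up the problem. Section 3 states the results and gives examples, and Section 4 lists remaining questions. Auxiliary constructions and proofs are in the appendices.

## 2 Tail copulas and compatible matrices

Let $\mathcal L$ be the set of bivariate tail copulas. These are the concave, positively homogeneous functions $\Lambda$ on $[0,\infty)^2$ with $0\le\Lambda\le\overline\Lambda$, where $\overline\Lambda(u,v)=\min(u,v)$; see Siburg et al. (2022, Proposition 2.2).

**Definition 2.1** (Tail concordance measures; Koike et al., 2023). A map $\kappa:\mathcal L\to\mathbb R$ is a *TCM* if

1) $\kappa(\overline\Lambda)=1$;
2) $\kappa(\Lambda)=0$ exactly when $\Lambda\equiv0$;
3) $\Lambda\le\Lambda'$ implies $\kappa(\Lambda)\le\kappa(\Lambda')$;
4) $\kappa$ is continuous under pointwise convergence.

**Definition 2.2** (Compatibility). A $d\times d$ matrix $R$ is *$\kappa$-compatible* if it has unit diagonal and there is a $d$-copula whose bivariate margins have tail copulas with $\kappa(\Lambda_{ij})=R_{ij}$ for $i\ne j$. The set of these matrices is denoted by $\mathcal K_d(\kappa)$.

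A *model* is a tuple $(f_1,\dots,f_d)$ of probability densities on a measure space $(S,\nu)$. If $S$ has $q$ points, it is a max-linear model with $q$ *factors*. The following form of the spectral representation does not assume that a $d$-variate tail limit exists.

**Proposition 2.3** (Spectral representation). An array $(\Lambda_{ij})$ consists of the pairwise tail copulas of a $d$-copula if and only if there is a model with
$$\Lambda_{ij}(u,v)=\int\min(uf_i,vf_j)\,d\nu.\tag{1}$$

Inputs to decision problems are rational numbers written in binary, and reductions are polynomial-time many-one reductions. The class NEXP consists of the problems decidable nondeterministically in time $2^{\ell^{O(1)}}$, where $\ell$ is the input length.

## 3 Compatibility of tail concordance measures

### 3.1 The size of models for the MTCM

An ATCM matrix is the integral of a positively homogeneous, $\mathbb R^{d\times d}$-valued function of $(f_1,\dots,f_d)$ whose diagonal is $(f_1,\dots,f_d)$. By Carathéodory's theorem, it is attained with at most $d^2$ factors.

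A value of the MTCM behaves differently, because it bounds $\Lambda(b,1/b)$ for all $b$ simultaneously. One further equation can force exponentially many of these bounds to be tight. To state this, identify $x\in\{0,\dots,2^n-1\}$ with its binary digits, $x=\sum_{k<n}x_k2^k$, and put
$$\rho_k=(1+4^{k-n})^2,\qquad w_x=\prod_{k<n}\rho_k^{x_k}.$$

**Proposition 3.1** (Two numbers determine a distribution). There are a distribution $\pi_n$ with full support on $\{0,\dots,2^n-1\}$ and rationals $m_n,c_n$ with the following properties.

1) A random element $X$ of this set has distribution $\pi_n$ if and only if
$$\mathbb E[w_X]=m_n\qquad\text{and}\qquad\sup_{b>0}\mathbb E\big[\min(b,w_X^2/b)\big]=c_n.\tag{2}$$
2) One can compute $c_n$ and a positive rational lower bound for $\min_x\pi_n(x)$ in time polynomial in $n$. Given $h_0,\dots,h_{n-1}:\{0,1\}\to\mathbb Q$, one can also compute $\sum_x\pi_n(x)\prod_kh_k(x_k)$ in polynomial time.

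Both conditions in (2) can be imposed by an MTCM matrix of dimension $O(n)$. This gives the lower bound in the next theorem.

**Theorem 3.2** (Number of factors).

1) Every matrix in $\mathcal K_d(\lambda^*)$ is attained with at most $(d+1)^d$ factors, and $\mathcal K_d(\lambda^*)$ is semialgebraic.
2) If $d\ge40n+4$, some matrix in $\mathcal K_d(\lambda^*)$ is not attained with fewer than $2^n$ factors.

### 3.2 The complexity of MTCM compatibility

The main result is the following.

**Theorem 3.3** (NEXP-completeness). Deciding whether a given rational square matrix is $\lambda^*$-compatible is NEXP-complete.

The nondeterministic and deterministic time hierarchy theorems (Cook, 1973; Papadimitriou, 1994) turn this into unconditional lower bounds.

**Corollary 3.4.** MTCM compatibility is not in NP. Moreover, for some $c>0$, no deterministic algorithm decides it in time $O(2^{\ell^c})$ on inputs of length $\ell$.

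The hardness proof uses both halves of the statement that a maximum equals a given number. The upper bound in every direction allows us, through Proposition 3.1, to impose exponentially many linear equations. Attainment in an unspecified direction supplies one non-convex quadratic inequality. This single inequality forces exponentially many unknowns to be Boolean.

### 3.3 Arbitrary tail concordance measures

For a $d\times d$ matrix $R$, let
$$\operatorname{dist}_\kappa(R)=\inf_{R'\in\mathcal K_d(\kappa)}\max_{i,j}|R_{ij}-R'_{ij}|.$$

**Theorem 3.5** (Hardness for every TCM). For every TCM $\kappa$ there is $\epsilon>0$ such that, for each $\eta\in(0,\epsilon)$, it is NP-hard to distinguish rational matrices with $\operatorname{dist}_\kappa(R)\le\eta$ from those with $\operatorname{dist}_\kappa(R)\ge\epsilon$.

The theorem covers the MTCM and all ATCMs. It does not require $\kappa$ to be symmetric, linear or computable.

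**Remark 3.6** (The role of precision). Theorem 3.3 concerns exact compatibility. Since $\mathcal L$ is compact, a TCM is determined to any fixed accuracy by approximate values of $\Lambda(b,1/b)$ at finitely many $b$. Carathéodory's theorem reproduces these values for all pairs with $O(d^2)$ factors. The problem in Theorem 3.5 therefore has certificates of polynomial length.

### 3.4 Illustrative examples

**Example 3.7** (Three risks). The triple $(R_{12},R_{13},R_{23})=(\alpha,\beta,\gamma)\in[0,1]^3$ is $\lambda^*$-compatible if and only if
$$\alpha^2+\beta^2\le1+\alpha\beta\gamma\tag{3}$$
holds together with its permutations.

For necessity we may assume $\alpha,\beta>0$. Choose $x,y>0$ with $\Lambda_{12}(1,x^2)=\alpha x$ and $\Lambda_{13}(1,y^2)=\beta y$. Then $x\in[\alpha,1/\alpha]$ and $y\in[\beta,1/\beta]$. Since $\min(p,q)+\min(p,r)\le p+\min(q,r)$, formula (1) gives $\alpha x+\beta y\le1+\gamma xy$. Hence
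$$\gamma\ge\alpha\beta-(1/x-\alpha)(1/y-\beta)\ge\alpha\beta-(1/\alpha-\alpha)(1/\beta-\beta),$$
which is (3).

For sufficiency, assume $\alpha\ge\beta\ge\gamma$. By (3), there are sets $A,B\subset[0,1]$ of measures $\alpha^2,\beta^2$ whose intersection has measure $\alpha\beta\gamma$. Take the uniform densities on $[0,1]$, $A$ and $B$, replacing any null set by a new disjoint interval.

In particular, $(1,1,1)$ and $(3/5,4/5,0)$ are compatible, but their midpoint is not.

**Example 3.8** (Continuity is needed in Theorem 3.5). The maximal ATCM $\overline\lambda=\sup_\mu\lambda_\mu$ satisfies Axioms 1)–3). By the formula of Koike et al. (2023), it equals $\max\{\Lambda(1,\infty),\Lambda(\infty,1)\}$. In a model, this is the larger of $\int_{\{f_j>0\}}f_i\,d\nu$ and $\int_{\{f_i>0\}}f_j\,d\nu$.

Let $R$ be symmetric with unit diagonal and entries in $(0,1]$. Take disjoint unit intervals $I_j$ and subsets $I_{ji}\subset I_j$ of length $R_{ij}$. Let $f_i$ spread mass $1-\delta$ uniformly over $I_i$ and mass $\delta$ uniformly over $\bigcup_{j\ne i}I_{ji}$. The resulting matrix is within $\delta$ of $R$. Thus $\operatorname{dist}_{\overline\lambda}(R)=0$ for every such $R$, and the approximate problem is trivial.

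## 4 Conclusion

Maximizing over rectangles of equal area raises the complexity of tail compatibility from NP to NEXP. The description of TDC matrices through Bernoulli vectors therefore has no counterpart for the MTCM with efficiently verifiable certificates. Changing the measure within the axioms, or accepting a small fixed error, still leaves an NP-hard problem.

These are worst-case results, and it would be useful to find structured classes of MTCM matrices with simple criteria such as (3). The gap between the two bounds in Theorem 3.2 remains open. We also do not know whether Theorem 3.5 holds for every non-constant continuous function of the tail copula.

# Appendices

## A Basic constructions for the MTCM

For nonnegative integrable functions $f,g$, write
$$|f|=\int f\,d\nu,\qquad L(f,g)=\sup_{b>0}\int\min(bf,g/b)\,d\nu.$$
Thus $\lambda^*(\Lambda_{ij})=L(f_i,f_j)$ in a model. We write $f\perp g$ if $fg=0$, and use $\oplus$ for a sum of functions with pairwise disjoint supports. Relations between functions hold almost everywhere.

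**Lemma A.1** (Properties of $L$).

1) $L(\alpha f,\beta g)=\sqrt{\alpha\beta}\,L(f,g)$ for $\alpha,\beta>0$, and $L(f,g)=0$ if and only if $f\perp g$.
2) $L(f,g)^2\le|g|\int_{\{g>0\}}f\,d\nu$.
3) If $f\not\perp g$ and $g/f$ takes finitely many values on $\{fg>0\}$, the supremum is attained with $b^2$ equal to one of them.
4) Let $g_1,\dots,g_q$ be nonzero with pairwise disjoint supports, let $c_a>0$, and suppose that $|f|=\sum_ac_a^2|g_a|$. Then $f=\bigoplus_ac_a^2g_a$ if and only if $L(f,g_a)=c_a|g_a|$ for all $a$.

*Proof.* Part 1) is immediate. Part 2) follows from $\min(bf,g/b)\le\sqrt{fg}$ and the Cauchy–Schwarz inequality.

In 3), the integral has the convex form $Ab+B/b$ between consecutive values of $\sqrt{g/f}$. It increases before the first of these values and decreases after the last.

Necessity in 4) follows by taking $b=1/c_a$. For sufficiency, 2) gives $\int_{\{g_a>0\}}f\,d\nu\ge c_a^2|g_a|$. Summing shows that all these are equalities and that $f$ vanishes outside the supports of the $g_a$. Equality in the Cauchy–Schwarz inequality then gives $f=c_a^2g_a$ on $\{g_a>0\}$. ∎

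A *system* consists of symbols $f_1,\dots,f_m$, masses $p_i>0$, and values $r_{ij}\ge0$ for some of the pairs $i<j$. The remaining pairs are *free*. A *solution* assigns nonnegative functions to the symbols so that $|f_i|=p_i$, and $L(f_i,f_j)=r_{ij}$ for each prescribed pair.

By Lemma A.1, a system can impose $f\perp g$. It can also impose $f=\bigoplus_ac_a^2g_a$, provided the masses on the two sides agree. The data are rational if the masses and the $c_a$ are.

The next lemma removes the free pairs. It hides each unknown value behind two peaks whose distance can be adjusted.

**Lemma A.2** (From systems to matrices). From a rational system one can compute in polynomial time a rational matrix that is $\lambda^*$-compatible if and only if the system has a solution. If real entries are allowed, dimension $4m$ suffices.

*Proof.* Put $h=1/(4m)$ and $\delta=h/(16\max_ip_i)$. Write
$$\tfrac12-\delta p_i=\sum_k\alpha_{ik}^2$$
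with positive rationals $\alpha_{ik}$. This takes polynomial time: write a fraction $P/Q$ as $PQ/Q^2$ and expand $PQ$ in base 4. With real entries, one term suffices.

The matrix is indexed by symbols $F_i$ and their *companions* $D_i^1,D_i^2,E_{ik}$. It is symmetric with unit diagonal. For $s=1,2$, its entries are as follows, and all others are zero.

| Position | Entry |
|---|---|
| $(F_i,D_i^s)$ | $1/2$ |
| $(F_i,E_{ik})$ | $\alpha_{ik}$ |
| $(F_i,F_j)$, pair prescribed | $\delta r_{ij}$ |
| $(F_i,F_j)$, pair free | $3h/8$ |
| $(F_i,D_j^s)$, pair free | $h/2$ |
| $(D_i^s,D_j^s)$, pair free | $h$ |

Suppose that a model attains this matrix. The companions of $F_i$ have disjoint supports; let $S_i$ be their union. Lemma A.1 2) gives
$$\int_{S_i}F_i\,d\nu\ge\tfrac14+\tfrac14+\sum_k\alpha_{ik}^2=1-\delta p_i.$$
Thus $f_i=\delta^{-1}F_i\mathbf 1_{S\setminus S_i}$ has mass at most $p_i$. Put any missing mass on a new point used only by $f_i$. For a prescribed pair, $F_j$ vanishes on $S_i$ and $F_i$ vanishes on $S_j$. Therefore $L(f_i,f_j)=\delta^{-1}L(F_i,F_j)=r_{ij}$.

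Conversely, let $(f_i)$ be a solution. For each free pair $i<j$, add two new points of unit measure. At the first, set $D_i^1=D_j^1=h$. At the second, set $D_i^2=h/t$ and $D_j^2=ht$, where $t=t_{ij}\in[1,4]$. Complete each $D_i^s$ to mass one on a new point of its own, and let each $E_{ik}$ be a unit mass on a new point. Define the densities
$$F_i=\delta f_i+\tfrac14D_i^1+\tfrac14D_i^2+\sum_k\alpha_{ik}^2E_{ik}.$$
Whatever the $t_{ij}$ are, all entries are correct except possibly $L(F_i,F_j)$ for free pairs. This value depends only on $t_{ij}$, and does so continuously, since the two new points contribute
$$\tfrac h4\{\min(b,1/b)+\min(b/t,t/b)\}$$
to the integral. At $t=1$ it is at least $h/2$. At $t=4$ it is at most $5h/16+\delta\max_ip_i=3h/8$. Some $t\in[1,4]$ therefore gives exactly $3h/8$. ∎

All systems below contain a symbol $f_0$ of mass one. A solution defines the probability measure $d\mathbb P=f_0\,d\nu$ on $\Omega=\{f_0>0\}$. We use three constructions, each time with new symbols.

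**Variables.** Fix a finite set of values $a$ and *capacities* $p_a>0$ with $\sum_ap_a>1$. Capacities equal one unless stated otherwise. Introduce symbols $g_a$, $H$ and $f'$ of masses $p_a$, $\sum_ap_a$ and $\sum_ap_a-1$, and impose
$$H=\bigoplus_ag_a,\qquad H=f_0\oplus f'.$$
In every solution there is a random variable $Z$ with $g_a=f_0\mathbf 1\{Z=a\}$ on $\Omega$. The mass of $g_a$ outside $\Omega$ is $p_a-\mathbb P(Z=a)$. We write $g_a^Z$ for $g_a$.

Conversely, any $Z$ with $\mathbb P(Z=a)\le p_a$ for all $a$ is represented by putting this remaining mass on a new point, the *spare point* of $(Z,a)$. For two distinct variables, the constraint $g_a^Z\perp g_{a'}^{Z'}$ forces $\mathbb P(Z=a,Z'=a')=0$. It holds in the representation by spare points whenever this probability is zero.

**Circuits.** Given a Boolean circuit with gates of fan-in two, introduce a binary variable for every wire. For every gate, introduce a variable whose values are its four input patterns. Use the constraints just described to exclude each wire value that disagrees with the pattern or with its output.

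In every solution, the wire variables almost surely form a correct computation. Conversely, every input distribution that respects the capacities yields a solution.

**Splitting.** Let $F$ be a symbol that vanishes outside $\Omega$ in every solution, and let $Z$ be a binary variable. To *split $F$ by $Z$*, choose positive masses for new symbols $F^0,F^1$ that add up to the mass of $F$, and impose
$$F=F^0\oplus F^1,\qquad F^a\perp g^Z_{1-a}\quad(a=0,1).$$
These constraints say exactly that $F^a=F\,\mathbf 1\{Z=a\}$ and that these two functions have the chosen masses.

## B Proofs

### B.1 Proof of Proposition 2.3

Given a model, $x\mapsto\int\max_ix_if_i\,d\nu$ is the stable tail dependence function of an extreme value copula (Gudendorf and Segers, 2010). Its survival copula satisfies (1).

Conversely, let $U\sim C$ and $f_i^T=T^{-1}U_i^{-1}\mathbf 1\{U_i\ge e^{-T}\}$, so that $\mathbb E[f_i^T]=1$. For $u,v>0$,
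$$\mathbb E[\min(uf_i^T,vf_j^T)]=\frac1T\int_{e^{-T}/u}^\infty\mathbb P\big(e^{-T}\le U_i<pu,\ e^{-T}\le U_j<pv\big)\,\frac{dp}{p^2}.$$
Dropping the two lower bounds inside the probability changes the right side by at most $2u/T$. The expression thus converges to $\Lambda_{ij}(u,v)$ as $T\to\infty$.

Let $\nu_T$ be the distribution of $f^T/\|f^T\|_1$ weighted by $\|f^T\|_1$. These measures on the unit simplex have total mass $d$, so a subsequence converges weakly to some $\nu$. Under $\nu$, the coordinate functions form the required model. ∎

### B.2 Proof of Proposition 3.1

If the lowest nonzero digit of $x\ge1$ is in position $k$, then $w_x/w_{x-1}=\rho_k/\prod_{l<k}\rho_l$. This ratio exceeds one because
$$\prod_{l<k}(1+4^{l-n})\le\exp(4^{k-n}/3)<1+4^{k-n}.$$
Define $K_{xy}=\min(w_x/w_y,w_y/w_x)=e^{-|\log w_x-\log w_y|}$. The matrix $K$ is nonsingular, since the $w_x$ are distinct and $e^{-|t|}$ has a positive Fourier transform.

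We use the weights that occur in the magnitude of a finite subset of the line (Leinster, 2013). Set
$$\theta_0=\theta_{2^n}=\frac12,\qquad\theta_x=\frac12\,\frac{w_x-w_{x-1}}{w_x+w_{x-1}}\quad(0<x<2^n),\qquad\gamma_x=\theta_x+\theta_{x+1}>0.$$
For $0<x<2^n$, the numbers $K_{x-1,y}$ and $K_{xy}$ are in the ratio $w_{x-1}:w_x$ in some order. Hence
$$\theta_x(K_{x-1,y}+K_{xy})=\tfrac12|K_{xy}-K_{x-1,y}|.$$
It follows that $\sum_x\gamma_xK_{xy}$ is half the total variation of the sequence $0,K_{0y},\dots,K_{2^n-1,y},0$. This sequence rises to one and then falls, so
$$\sum_x\gamma_xK_{xy}=1\quad\text{for every }y.\tag{4}$$
Now define
$$c_n=\Big(\sum_x\gamma_x/w_x\Big)^{-1},\qquad\pi_n(x)=c_n\gamma_x/w_x,\qquad m_n=c_n\sum_x\gamma_x.$$

1) Let $X$ have distribution $\pi$, and put $\Phi(b)=\mathbb E[\min(b,w_X^2/b)]$. Then
$$\Phi(w_x)=\sum_yK_{xy}w_y\pi(y).\tag{5}$$
If $\pi=\pi_n$, all these values equal $c_n$ by (4). Lemma A.1 3) gives $\sup\Phi=c_n$, and clearly $\mathbb E[w_X]=m_n$.

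Conversely, (2), (4) and (5) give
$$\sum_x\gamma_x\Phi(w_x)=\mathbb E[w_X]=c_n\sum_x\gamma_x.$$
Since $\Phi\le c_n$, we have $\Phi(w_x)=c_n$ for all $x$. As $K$ is nonsingular, (5) yields $\pi=\pi_n$.

2) The number $\theta_x$ depends only on the number of trailing zeros of $x$, and $\theta_{x+1}$ only on its number of trailing ones. A sum $\sum_x\gamma_x\prod_kh_k(x_k)$ therefore splits into $2(n+1)$ sums over subcubes, each of which factorizes. Since $1/w_x$ is a product over the digits, this computes $c_n$ and the stated expectations. Finally, $\pi_n(x)\ge c_n\min_y\theta_y/w_{2^n-1}$, and the $\theta_y$ take at most $n+1$ values. ∎

### B.3 Proof of Theorem 3.2

1) Fix numbers $b_{ij}>0$ for $i<j$. For a tree $T$ on a nonempty subset of $\{1,\dots,d\}$, define $v^T\in[0,\infty)^d$ as follows. It vanishes outside $T$, equals one at the smallest vertex of $T$, and satisfies $v_j^T=b_{ij}^2v_i^T$ along each edge $i<j$. Encoding a tree by its parent map shows that there are at most $(d+1)^d$ trees.

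For weights $(a_T)$, put $\Phi_{ij}(b)=\sum_Ta_T\min(bv_i^T,v_j^T/b)$. We claim that a symmetric matrix $R$ with unit diagonal is $\lambda^*$-compatible if and only if there are $(b_{ij})$ and $(a_T)$ with
$$\begin{gathered}a_T\ge0,\qquad\sum_Ta_Tv_i^T=1,\qquad\Phi_{ij}(b_{ij})=R_{ij},\\ \Phi_{ij}\Big(\sqrt{v_j^T/v_i^T}\Big)\le R_{ij}\quad\text{for all }T\text{ containing }i\text{ and }j.\end{gathered}\tag{6}$$
If (6) holds, the model $f_i(T)=a_Tv_i^T$ attains $R$ by Lemma A.1 3).

Conversely, take a model $f$ attaining $R$, and let $b_{ij}$ be a maximizer for each pair. The hyperplanes $x_j=b_{ij}^2x_i$ cut the orthant into finitely many polyhedral cones. On each cone, all the functions $\min(b_{ij}x_i,x_j/b_{ij})$ are linear.

Let $x$ span an extreme ray of one of these cones. Join $i<j$ in the support of $x$ when $x_j=b_{ij}^2x_i$. This graph is connected, since otherwise one component could be rescaled slightly in either direction without leaving the cone. Thus $x$ is a multiple of some $v^T$.

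Write $f(\omega)=\sum_Ta_T(\omega)v^T$, using only extreme rays of one cone containing $f(\omega)$. Triangulating the cones without new rays makes this choice measurable. Put $a_T=\int a_T(\omega)\,d\nu(\omega)$. Linearity on each cone gives the equalities in (6). Superadditivity of the minimum gives $\Phi_{ij}(b)\le\Lambda_{ij}(b,1/b)\le R_{ij}$ for all $b$.

This proves the claim and the bound on the number of factors. Semialgebraicity follows from (6) and the Tarski–Seidenberg theorem.

2) Let $X$ be a word whose $n$ digits are binary variables of a system. We construct a *test* for $X$. For each $e\in\{1,2\}$, start with $F_{e,0}=f_0$. For $k=0,\dots,n-1$, split $F_{e,k}$ by the $k$th digit of $X$ and impose
$$F_{e,k+1}=F_{e,k}^0\oplus\rho_k^e\,F_{e,k}^1.$$
Give each new symbol the mass it would have if $X\sim\pi_n$. Finally, impose $L(f_0,F_{2,n})=c_n$.

The test uses $6n$ new symbols. Its data are rational because each $\rho_k$ is a rational square, and they are computable in polynomial time by Proposition 3.1 2).

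In every solution, $F_{e,n}=f_0w_X^e$. The mass of $F_{1,n}$ and the final constraint give (2), so $X\sim\pi_n$. Conversely, the test can be satisfied whenever $X\sim\pi_n$.

Consider the solvable system consisting of $f_0$, $n$ binary variables and this test. It has $10n+1$ symbols, so Lemma A.2 gives a compatible matrix of dimension $40n+4$. By the proof of that lemma, a model with $q$ factors yields a solution on these $q$ points and on some new points, each used by a single symbol. The new points lie outside $\Omega$, because at least two symbols are positive at every point of $\Omega$. Since $X$ takes $2^n$ values on $\Omega$, we get $q\ge2^n$. For larger $d$, add tail independent components. ∎

### B.4 Proof of Theorem 3.3

**Membership in NEXP.** Reject $R$ unless it is symmetric with unit diagonal. For fixed $(b_{ij})$, conditions (6) define a polytope in the weights $(a_T)$, which has a vertex if it is nonempty. The $v_i^T$ and the two arguments of every minimum in (6) are Laurent monomials in $(b_{ij})$ of degree $O(d)$.

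The algorithm guesses

- the smaller argument of every minimum;
- a nonsingular square subsystem of constraints that are tight at a vertex;
- the sign of the determinant of this subsystem.

By Cramer's rule, validity of these guesses and feasibility of the vertex are polynomial sign conditions in the $\binom d2$ variables $b_{ij}>0$. Their number, their degrees and the bit lengths of their coefficients are at most $2^{\ell^{O(1)}}$. The determinants can be computed by interpolation within the same bound.

The solvability over $\mathbb R^k$ of $s$ polynomial sign conditions of degree at most $D$ can be decided in time $(sD)^{O(k)}$ times a polynomial in the coefficient length (Renegar, 1992, Theorem 1.1). Here $k\le d^2$, so the total time is $2^{\ell^{O(1)}}$.

**Hardness.** We reduce from Succinct 3SAT, which is NEXP-complete (Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994, Chapter 20). An instance is a circuit describing a formula with $M=2^m$ variables and $M$ clauses. Given the index of a clause, the circuit returns its three literals. The question is whether the formula is satisfiable.

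By Lemma A.2, it suffices to construct in polynomial time a rational system that is solvable exactly when the formula is satisfiable.

*Step 1: linear equations and one quadratic inequality.* The use of a single non-convex quadratic term to enforce integrality goes back to Pardalos and Vavasis (1991) and Matsui (1996). We need a version with bounded coefficients. Consider nonnegative unknowns satisfying, for $0\le k<M$,
$$\begin{gathered}t_k+\bar t_k=z_0,\qquad l_{k1}+l_{k2}+l_{k3}=z_0+2s_k,\qquad y_k+z_0=t_k+u_{k+1}+s_k',\\ 4u_k=3t_k+u_{k+1},\qquad16v_k=9t_k+6y_k+v_{k+1},\end{gathered}$$
and
$$u_M=v_M=0,\qquad4z_1=3z_0-2u_0-v_0,\qquad4z_2=3z_0+v_0.$$
Here $l_{k1},l_{k2},l_{k3}$ are the unknowns $t_j$ or $\bar t_j$ that represent the literals of clause $k$.

List all unknowns as a vector $z$ beginning with $z_0,z_1,z_2$. After padding with zeros, the equations read $Az=0$. The matrix $A$ is $N\times N$, where $N=O(M)$ is a power of two. Its entries are integers in $[-16,16]$, and a circuit computing $A_{ik}$ from $(i,k)$ can be built in polynomial time.

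Write $\beta_1=1-z_1$ and $\beta_2=1-z_2$. We prove two statements.

(a) If the formula is satisfiable, there is $z\in[0,1]^N$ with $Az=0$, $z_0=1$, $\beta_1\ge\beta_2$ and $(\beta_1+\beta_2)^2=\beta_1>0$.

(b) If there is $z\ge0$ with $Az=0$, $z_0=1$ and $(\beta_1+\beta_2)^2\ge\beta_1$, the formula is satisfiable.

When $z_0=1$, we have $4\beta_1=1+2u_0+v_0$ and $4\beta_2=1-v_0$. Consequently,
$$4\{(\beta_1+\beta_2)^2-\beta_1\}=u_0^2-v_0.\tag{7}$$
For (a), let $(t_k)$ be a satisfying assignment and define $u_k$ by its recursion. Set $v_k=u_k^2$, $y_k=t_ku_{k+1}$ and $s_k'=(1-t_k)(1-u_{k+1})$. The equations determine $\bar t_k,s_k,z_1,z_2\in[0,1]$, and (a) follows from (7).

For (b), the equations give $t_k,u_k\in[0,1]$ and $y_k\ge\max(0,t_k+u_{k+1}-1)$. Hence
$$t_ku_{k+1}-y_k\le\min\{t_ku_{k+1},(1-t_k)(1-u_{k+1})\}\le t_k(1-t_k).$$
It follows that
$$\begin{aligned}16(v_k-u_k^2)&=9t_k(1-t_k)-6(t_ku_{k+1}-y_k)+v_{k+1}-u_{k+1}^2\\&\ge3t_k(1-t_k)+v_{k+1}-u_{k+1}^2.\end{aligned}$$
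Iterating and using (7), we obtain
$$0\ge v_0-u_0^2\ge3\sum_k16^{-k-1}t_k(1-t_k).$$
Every $t_k$ is therefore Boolean, and the clause equations show that this assignment satisfies the formula.

*Step 2: linear equations as equalities in distribution.* Let $2^n=16N^2$. Identify $n$-digit words both with integers below $2^n$ and with pairs $(j,k)$, where $0\le j<16N$ and $0\le k<N$. Writing $j=16i+l$ with $0\le l<16$, define
$$\sigma(j,k)=(j+1\bmod16N,\ k),\qquad\phi^\pm(j,k)=\begin{cases}i,&l<\pm A_{ik},\\N,&\text{otherwise}.\end{cases}$$
Build a circuit whose input consists of a bit $I$ and two words $Y,Y'$. It computes the four words
$$(X^1,X^2,X^3,X^4)=\begin{cases}\big(Y,\sigma(Y),\phi^+(Y),\phi^-(Y)\big),&I=1,\\(Y,Y,Y',Y'),&I=0,\end{cases}$$
and the three bits $Z_k=\mathbf 1\{I=1,\ Y=(0,k)\}$ for $k=0,1,2$. Using Proposition 3.1 2), choose a rational $\varepsilon>0$ with $2^n\varepsilon\le\min_x\pi_n(x)$.

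Suppose that a random input makes all four words $\pi_n$-distributed, and let $\xi(x)=\mathbb P(I=1,Y=x)$. Comparing $X^1$ with $X^2$ shows that $\xi$ is invariant under $\sigma$. Thus $\xi(j,k)=\varepsilon z_k$ for some vector $z\ge0$. For $i<N$,
$$0=\mathbb P(X^3=i)-\mathbb P(X^4=i)=\varepsilon(Az)_i.$$
Hence $Az=0$, and $\mathbb P(Z_k=1)=\varepsilon z_k$ for $k=0,1,2$.

Conversely, every $z\in[0,1]^N$ with $Az=0$ arises in this way. Set $\xi(j,k)=\varepsilon z_k$. The images of $\xi$ under $\phi^+$ and $\phi^-$ agree at each $i<N$. Since they have the same total mass, they also agree at $N$. Call this common image $\xi'$. By the choice of $\varepsilon$, the measures $\pi_n-\xi$ and $\pi_n-\xi'$ are nonnegative, and they have equal mass. Use any coupling of them for $(Y,Y')$ on $\{I=0\}$. On $\{I=1\}$, distribute $Y$ according to $\xi$ and set $Y'=0$.

*Step 3: the system.* Represent the circuit of Step 2 as in Appendix A, giving the value 1 of $Z_1$ and of $Z_2$ capacity $\varepsilon$. Apply the test of Section B.3 to each of $X^1,\dots,X^4$. Split $f_0$ by $Z_0$ so as to impose $\mathbb P(Z_0=1)=\varepsilon$.

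Write $G_k=g_1^{Z_k}$ for $k=1,2$. Add symbols $J_1,J_2$ of mass $\varepsilon$ and $G,J$ of mass $2\varepsilon$, and impose
$$\begin{gathered}G=G_1\oplus G_2,\qquad J=J_1\oplus J_2,\\ J\perp f_0,\qquad J_1\perp G_2,\qquad J_2\perp G_1,\qquad L(J,G)=\varepsilon.\end{gathered}\tag{8}$$
The whole system is rational and computable in polynomial time.

We need one identity. For $\beta_1,\beta_2\ge0$, not both zero,
$$\sup_{b>0}\{\min(b,\beta_1/b)+\min(b,\beta_2/b)\}=\frac{\beta_1+\beta_2}{\sqrt{\max(\beta_1,\beta_2)}}.\tag{9}$$
Indeed, by Lemma A.1 3), the only other candidate is $2\sqrt{\min(\beta_1,\beta_2)}$. It is no larger, by the inequality of arithmetic and geometric means.

Suppose that the system has a solution. Step 2 gives $z\ge0$ with $Az=0$ and $z_0=1$. The mass of $G_k$ outside $\Omega$ is $\varepsilon-\varepsilon z_k=\varepsilon\beta_k$, so $\beta_k\ge0$. The disjointness constraints in (8) give
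$$\int\min(bJ,G/b)\,d\nu=\sum_{k=1}^2\int\min(bJ_k,G_k/b)\,d\nu\le\varepsilon\sum_{k=1}^2\min(b,\beta_k/b).$$
Since $L(J,G)=\varepsilon$, identity (9) yields $(\beta_1+\beta_2)^2\ge\beta_1$. The formula is satisfiable by (b).

Conversely, suppose that the formula is satisfiable. Take $z$ from (a) and the corresponding input distribution from Step 2. The capacities are respected because $z_1,z_2\le1$. The circuit constraints, the four tests and the splitting by $Z_0$ can therefore all be satisfied. Let $J_k$ put mass $\varepsilon$ on the spare point of $(Z_k,1)$. The disjointness constraints in (8) then hold, and (9) gives
$$L(J,G)=\varepsilon\,\frac{\beta_1+\beta_2}{\sqrt{\beta_1}}=\varepsilon.$$
Thus the system has a solution. ∎

### B.5 Proof of Theorem 3.5

We use the following consequence of the PCP theorem (Feige et al., 2002). For some $\gamma>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $9\gamma$ of the edges monochromatic. Call the latter graphs *far from colorable*.

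All pairwise tail copulas must be specified without knowing a coloring. We achieve this by randomizing products in a group, as in Kilian (1988). Broadbent and Grilo (2022) use the same principle of known local marginals for a quantum consistency problem. The conflict graph below follows Feige et al. (1996).

*Step 1: events with known pairwise probabilities.* Let $(V,E)$ be a 5-regular graph with ordered vertices, and let $Q=\{\pm1,\pm\mathrm i,\pm\mathrm j,\pm\mathrm k\}$ be the quaternion group. For $x\in\mathbb Z_3^V$ and $u\in V$, the *link* $(x,u)$ joins $x$ to $x+e_u$.

Each edge $u<v$ and each of the nine points $x$ in the span of $e_u,e_v$ define a *square*. To this square we attach an equation for labels $q(\cdot)\in Q$ on its four links:
$$q(x,u)\,q(x+e_u,v)=\pm\,q(x,v)\,q(x+e_v,u).\tag{10}$$
The sign is negative exactly when $x_u=x_v=2$. There are $n=9|E|$ squares, and each equation has $8^3=512$ solutions.

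Let $\mathcal A$ be the set of the $512n$ pairs consisting of a square and a solution of its equation. Two elements *conflict* if they label a common link differently. A link lies in at most ten squares, so each element conflicts with at most $\Delta=40\cdot512$ others. For distinct $a,a'\in\mathcal A$, put
$$\theta_{aa'}=\begin{cases}0,&\text{if they conflict},\\8^{-2},&\text{if they share a link and do not conflict},\\8^{-3},&\text{if they share no link}.\end{cases}$$

(a) If the graph is 3-colorable, there are events $B_a$ with $\mathbb P(B_a)=1/512$ and $\mathbb P(B_a\cap B_{a'})=\theta_{aa'}/512$.

(b) If the graph is far from colorable, every conflict-free subset of $\mathcal A$ has at most $(1-\gamma)n$ elements.

For (a), take a proper coloring $c:V\to\{\mathrm i,\mathrm j,\mathrm k\}$. Put $q(x,u)=c(u)$ if $x_u=2$, and $q(x,u)=1$ otherwise. This satisfies every equation (10). So does the random labeling $t_x\,q(x,u)\,t_{x+e_u}^{-1}$, where the $t_x$ are independent and uniform on $Q$. Let $B_a$ be the event that this labeling agrees with $a$.

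The random labels on any forest of links are independent and uniform. The vertex sets of two distinct squares meet in nothing, in one point, or in the two ends of a common link. Deleting one unshared link from each square therefore leaves a forest, and (10) determines the two deleted labels. The labels of the two squares are thus uniform over all non-conflicting pairs of solutions. There are $8^5$ such pairs if the squares share a link, and $8^6$ otherwise. This proves (a).

For (b), extend a conflict-free subset to a labeling of all links, and put
$$h_u=q(0,u)\,q(e_u,u)\,q(2e_u,u).$$
If all nine equations of an edge $u<v$ hold, applying them in turn gives $h_uh_v=-h_vh_u$. Then $h_u$ and $h_v$ lie in different classes among $\{\pm\mathrm i\}$, $\{\pm\mathrm j\}$ and $\{\pm\mathrm k\}$. Color each $u$ by the class of $h_u$, arbitrarily if $h_u=\pm1$. Every monochromatic edge has a violated square, so at least $9\gamma|E|=\gamma n$ squares are violated. The subset has at most one element for each remaining square, which proves (b).

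*Step 2: the matrix.* For $\alpha,\tau\in[0,1]$, let $g(\alpha,\tau)$ be the value of $\kappa$ at the tail copula $\min(\alpha u+\tau v,u,v)$. Put $\alpha_r=1/(512r)$. By Axioms 2)–4), the sequence $g(\alpha_r,0)$ is positive and decreases to zero. We can therefore fix an integer $r\ge2/\gamma$, and then $\tau\in(0,1)$, such that
$$g(\alpha_{r+1},\tau)<g(\alpha_r,0).$$
Choose $\zeta\in(0,1)$ and $\epsilon>0$ with
$$512(r\Delta\zeta+r^2\sqrt\zeta)\le\gamma/2,\qquad2\epsilon<\min\big\{g(\alpha_r,0)-g(\alpha_{r+1},\tau),\ \kappa(\tau\zeta\overline\Lambda)\big\}.\tag{11}$$
These constants do not depend on the graph.

Take $r$ disjoint copies of $\mathcal A$ and one more index $0$. Set $\theta_{aa'}=0$ between different copies. Let $R^0$ be the matrix of $\kappa$-values of the array
$$\Lambda^0_{0a}(u,v)=\Lambda^0_{a0}(v,u)=\min(\alpha_ru,v),\qquad\Lambda^0_{aa'}=\theta_{aa'}\overline\Lambda.$$
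Its entries belong to a fixed finite set. Replace each by a fixed rational within $\eta$ of it. The resulting matrix $R$ is computable in polynomial time.

If the graph is 3-colorable, realize (a) on $r$ disjoint spaces, each of probability $1/r$. The densities $f_0=1$ and $f_a=\mathbf 1_{B_a}/\alpha_r$ attain $R^0$. Hence $\operatorname{dist}_\kappa(R)\le\eta$.

*Step 3: graphs far from colorable.* Suppose that the graph is far from colorable and that some model has its matrix within $2\epsilon$ of $R^0$. Put $d\mathbb P=f_0\,d\nu$ and $B_a=\{f_a\ge\tau f_0\}$.

By (1), $\Lambda_{0a}(u,v)\le\mathbb P(B_a)u+\tau v$, so $\kappa(\Lambda_{0a})\le g(\mathbb P(B_a),\tau)$. Monotonicity and (11) give
$$\mathbb P(B_a)>\alpha_{r+1}.\tag{12}$$
Every tail copula satisfies $\Lambda\ge\Lambda(1,1)\overline\Lambda$. If $\theta_{aa'}=0$, then $\kappa(\Lambda_{aa'})\le2\epsilon$, and (11) gives $\Lambda_{aa'}(1,1)<\tau\zeta$. Since $\Lambda_{aa'}(1,1)\ge\tau\,\mathbb P(B_a\cap B_{a'})$, we obtain
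$$\mathbb P(B_a\cap B_{a'})<\zeta\quad\text{whenever }\theta_{aa'}=0.\tag{13}$$

Let $ns_k$ be the number of events $B_a$ that occur in copy $k$, and let $N_k$ be the number of conflicting pairs among them. By (12),
$$\mathbb E\Big[\sum_ks_k\Big]>\frac r{r+1}\ge1-\frac\gamma2.$$
Deleting one element of each conflicting pair and applying (b) gives $s_k\le1-\gamma+N_k/n$. By (13), we have $\mathbb E[N_k]\le512n\Delta\zeta$, and $\mathbb E[s_ks_l]\le512^2\zeta$ for $k\ne l$. Since
$$\sum_ks_k\le\max_ks_k+\sum_{k<l}\sqrt{s_ks_l},$$
Jensen's inequality and (11) yield
$$\mathbb E\Big[\sum_ks_k\Big]\le1-\gamma+512(r\Delta\zeta+r^2\sqrt\zeta)\le1-\frac\gamma2,$$
a contradiction. Thus $\operatorname{dist}_\kappa(R^0)\ge2\epsilon$, and so $\operatorname{dist}_\kappa(R)\ge\epsilon$. ∎
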